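# Quantile Granger Causality under Instability: A Short Proof of the Limit Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main result of Mayer, Wied and Troster (2025), the weak limit under local alternatives of the sequential subgradient process of a restricted quantile regression. The proof treats a fixed quantile and a continuum of quantiles together. Optional skipping removes the random regressors from the problem, and a rotation of the unit interval removes the local shifts. What remains is the fourth moment of a binomial variable. No equicontinuity lemma or Bahadur representation is imported, and the regressors need only a moment of some order above two, rather than above four.

## 1 Introduction

A series $z_i$ is causal for $y_i$ in the sense of Granger (1969) if it helps to predict $y_i$. Such predictive content may be confined to the tails, so it is often tested by quantile regression (Koenker and Machado, 1999). It may also change over time, which calls for joint tests of significance and stability (Sowell, 1996; Rossi, 2005). Mayer, Wied and Troster (2025; MWT henceforth) combine the two approaches. Their main result, Proposition 2, and its fixed-quantile version, Proposition 1, determine the null distributions and the local power of the resulting tests.

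The difficulty is to control a discontinuous process with dependent, unbounded weights, uniformly over time, quantile level and parameter. MWT take this control from Qu (2008, Lemmas A.1 and A.2), and they use a linear representation of the restricted estimator as in Koenker and Machado (1999). The arguments of Bai (1996) and Qu (2008) rest on higher-moment inequalities for weighted martingales and on grids that are refined as the sample grows. For the non-sequential process, Koul and Ossiander (1994) use chaining. More recently, Chen et al. (2026) allow for serially correlated scores, but they require stationarity and geometric mixing and assume the linear representation. In a related problem, Lin and Song (2026) assume equicontinuity under local alternatives.

We replace this machinery by two observations. *First*, a nonnegative predictable weight is a mixture of predictable zero-one weights, $v_i=\int_0^\infty 1\{v_i>s\}\,ds$. Zero-one weights merely select a subsequence, and a predictably selected subsequence of an IID sequence is IID. The weighted process is therefore a mixture of ordinary uniform empirical processes. *Second*, a uniform variable remains uniform after a predictable shift modulo one. The bound that gives tightness thus also controls the effect of estimation and of the local alternative. The proof needs no chaining, no Rosenthal or exponential inequality, and no grid that depends on the sample size.

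The ingredients are classical. Optional skipping is due to Doob (1936), and the transformation to uniforms to Rosenblatt (1952). Slicing weights into levels is the idea behind the multiplier inequalities for weights independent of the data (van der Vaart and Wellner, 1996, Lemma 2.9.1; Han and Wellner, 2019). The martingale structure of the uniform empirical process can be found in Shorack and Wellner (1986). Bracketing indicators by monotonicity is standard in the work on residual processes cited above. Our treatment of the estimator is a subgradient form of the convexity argument of Pollard (1991), Hjort and Pollard (1993) and Kato (2009). Our contribution is the reduction by skipping and rotation, which we have not seen used for this problem.

Section 2 describes the model, Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

As for notation, $\mathcal B_m$ is an $m$-dimensional standard Brownian motion and $\mathcal{BB}_m(\lambda):=\mathcal B_m(\lambda)-\lambda\mathcal B_m(1)$. For positive definite $A$, $A^{-1/2}$ is the upper triangular Cholesky factor with $A^{-1}=(A^{-1/2})'A^{-1/2}$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The set $\mathcal T\subset(0,1)$ is a compact interval, possibly a single point. Weak convergence in the supremum norm is written $\Rightarrow$, with outer probabilities where necessary. The letter $c$ denotes finite constants that do not depend on $n$.

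## 2 Granger Causality

Let $x_i=(z_i',w_i')'\in\mathbb R^m$, where $z_i\in\mathbb R^p$ is the potential cause and $w_i\in\mathbb R^k$ holds the controls. The data form a triangular array whose index $n$ we mostly suppress. Put $R:=(I_p,0_{p\times k})'$ and $\bar R:=(0_{k\times p},I_k)'$. The conditional distribution function $F_i$ of $y_i$ given $x_i$ has quantiles

$$
F_i^{-1}(\tau)=x_i'\beta_{i,n}(\tau),\qquad \beta_{i,n}(\tau)=\beta_0(\tau)+n^{-1/2}R\,d(i/n,\tau),\tag{1}
$$

where $\beta_0(\tau):=\bar R\alpha_0(\tau)$ and $d(s,\tau):=\Delta(\tau)+\delta(\tau)g(s)$. The functions $\Delta$, $\delta$ and $g$ are deterministic. The first two are continuous, and $g$ is Riemann integrable on $[0,1]$, hence bounded.

The null hypothesis of no Granger causality at any date is $d=0$. Under the local alternatives, $\Delta$ describes stable causality and $\delta g$ describes instability. The accumulated deviation from the null is

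$$
\mu(\lambda,\tau):=\lambda\Delta(\tau)+\delta(\tau)\int_0^\lambda g(s)\,ds .
$$

## 3 Test Statistics

With $\psi_\tau(u):=1\{u\le0\}-\tau$ and $\mathsf J_n:=n^{-1}\sum_{i=1}^n x_ix_i'$, define

$$
S_n(\lambda,\tau,t):=\frac1{\sqrt n}\sum_{i\le\lambda n}x_i\psi_\tau(y_i-x_i't),\qquad H_n(\lambda,\tau,t):=\mathsf J_n^{-1/2}S_n(\lambda,\tau,t),
$$

and $\Delta H_n(\lambda,\tau,t):=H_n(\lambda,\tau,t)-\lambda H_n(1,\tau,t)$. The restricted estimator is $\tilde\beta_n(\tau):=\bar R\alpha_n(\tau)$, where $\alpha_n(\tau)$ is any measurable choice of minimiser of $\sum_{i=1}^n\rho_\tau(y_i-w_i'\alpha)$ and $\rho_\tau(u):=-u\psi_\tau(u)$ is the check function. The tests combine the detectors

$$
\mathsf{LM}_1(\lambda,\tau):=\|R'\Delta H_n(\lambda,\tau,\tilde\beta_n(\tau))\|_\infty,\qquad \mathsf{LM}_2(\tau):=\|R'H_n(1,\tau,\tilde\beta_n(\tau))\|_\infty .
$$

Let $\mathcal F_{i-1}:=\sigma(y_{j-1},x_j:j\le i)$. The constants in the following assumptions are non-random and do not depend on $i$, $n$ or $\tau\in\mathcal T$.

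**Assumption A.** For each $\tau\in(0,1)$, $\mathsf E[\psi_\tau(y_i-x_i'\beta_{i,n}(\tau))\mid\mathcal F_{i-1}]=0$.

**Assumption B.** Each $F_i$ has a continuous density $f_i$. For $\tau\in\mathcal T$ and $\phi_i(\tau):=f_i(F_i^{-1}(\tau))$:

- **B.1** $0<\underline u\le\phi_i(\tau)\le\bar u<\infty$.
- **B.2** For each $\epsilon>0$ there is $\sigma(\epsilon)>0$ such that $|f_i(F_i^{-1}(\tau)+s)-\phi_i(\tau)|\le\epsilon$ whenever $|s|<\sigma(\epsilon)$.

**Assumption C.** For non-random positive definite matrices $\mathsf J$ and $\mathsf H(\tau)$:

- **C.1** $n^{-1}\sum_{i\le\lambda n}x_ix_i'\to_p\lambda\mathsf J$ uniformly in $\lambda\in[0,1]$.
- **C.2** $n^{-1}\sum_{i\le\lambda n}\phi_i(\tau)x_ix_i'\to_p\lambda\mathsf H(\tau)$ uniformly in $(\lambda,\tau)\in[0,1]\times\mathcal T$.
- **C.3** $n^{-1}\sum_{i=1}^n\mathsf E\|x_i\|^r\le A$ for some $r>2$ and $A<\infty$.

Assumptions A and B are those of MWT, while Assumption C is weaker than theirs. They bound $\mathsf E\|x_i\|^{4+a}$ for some $a>0$, impose a further moment condition, and require an intercept. Excluding $0$ and $1$ from $\mathcal T$ loses nothing, since B.1 cannot hold at those levels.

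### 3.1 Granger Causality at a Given Quantile

Put $\mathsf C(\tau):=\mathsf J^{-1/2}\mathsf H(\tau)$ and $\mathsf H_\alpha(\tau):=\bar R'\mathsf H(\tau)\bar R$. Because $\mathsf J^{-1/2}$ is upper triangular, $\bar R'\mathsf J^{-1/2}=L\bar R'$ for an invertible $k\times k$ matrix $L$. Hence $\bar R'\mathsf C(\tau)\bar R=L\mathsf H_\alpha(\tau)$, and the projection $P(\tau):=\mathsf C(\tau)\bar R(\bar R'\mathsf C(\tau)\bar R)^{-1}\bar R'$ satisfies

$$
P(\tau)\mathsf J^{-1/2}=\mathsf C(\tau)\bar R\,\mathsf H_\alpha(\tau)^{-1}\bar R'.\tag{2}
$$

Since $P(\tau)R=0$ and $\bar R'P(\tau)=\bar R'$, we can write

$$
P(\tau)=\begin{bmatrix}0&Q(\tau)\\0&I_k\end{bmatrix},\qquad T(\tau):=\begin{bmatrix}I_p&-Q(\tau)\\0&I_k\end{bmatrix},\qquad R'(I-P(\tau))=R'T(\tau).\tag{3}
$$

The columns of $T(\tau)^{-1}$ are eigenvectors of $I-P(\tau)$, so this is the matrix $T(\tau)$ of MWT with its normalisation made explicit. Finally, let $h(\tau):=(\tau(1-\tau))^{-1/2}$ and

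$$
\begin{aligned}
\mu_1(\lambda,\tau)&:=\delta(\tau)R'\mathsf C(\tau)R\Big((1-\lambda)\int_0^\lambda g(s)\,ds-\lambda\int_\lambda^1g(s)\,ds\Big),\\
\mu_2(\tau)&:=R'T(\tau)\mathsf C(\tau)R\,\mu(1,\tau).
\end{aligned}
$$

**Proposition 1.** *Let Assumptions A–C hold with $\mathcal T=\{\tau\}$. Then*

$$
\mathsf C(\tau)\sqrt n(\tilde\beta_n(\tau)-\beta_0(\tau))=-P(\tau)\mathsf J^{-1/2}S_n(1,\tau,\beta_0(\tau))+o_p(1),\tag{4}
$$

*and, jointly as processes in $\lambda\in[0,1]$,*

$$
\begin{aligned}
h(\tau)\mathsf J^{-1/2}S_n(\lambda,\tau,\beta_0(\tau))&\Rightarrow\mathcal B_m(\lambda)-h(\tau)\mathsf C(\tau)R\mu(\lambda,\tau),\\
h(\tau)R'\Delta H_n(\lambda,\tau,\tilde\beta_n(\tau))&\Rightarrow R'\mathcal{BB}_m(\lambda)-h(\tau)\mu_1(\lambda,\tau)=:\mathcal Z^{(1)}(\lambda,\tau),\\
h(\tau)R'H_n(1,\tau,\tilde\beta_n(\tau))&\Rightarrow R'T(\tau)\mathcal B_m(1)-h(\tau)\mu_2(\tau)=:\mathcal Z^{(2)}(\tau).
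\end{aligned}
$$

MWT print the drifts with a plus sign, but their definition of $\psi_\tau$, which we share, produces a minus sign. To see this, take $w_i=1$ and $y_i=z_i/\sqrt n+\varepsilon_i$, with all $z_i$ and $\varepsilon_i$ independent standard normal. At the median, the first coordinate of $S_n(1,\tau,\beta_0(\tau))$ has bounded variance and mean $\sqrt n\,\mathsf E[z_1\Phi(-z_1/\sqrt n)]\to-(2\pi)^{-1/2}$. The Gaussian parts of the limits are symmetric, so the sign has no effect on the limit law of any test statistic.

**Assumption D.** $Q(\tau)=0$ for $\tau\in\mathcal T$.

**Corollary 1.** *In the setting of Proposition 1,*

$$
h(\tau)\Big(\sup_\lambda\mathsf{LM}_1(\lambda,\tau)+\mathsf{LM}_2(\tau)\Big)\to_d\sup_\lambda\|\mathcal Z^{(1)}(\lambda,\tau)\|_\infty+\|\mathcal Z^{(2)}(\tau)\|_\infty ,
$$

*and the two summands of the limit are independent. Under the null and Assumption D, $h(\tau)H_n(\lambda,\tau,\tilde\beta_n(\tau))\Rightarrow(\mathcal B_p(\lambda)',\mathcal{BB}_k(\lambda)')'$, with independent components.*

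### 3.2 Granger Causality at all Quantiles

Let $\mathcal S_m$ be a vector of $m$ independent Kiefer processes, that is, continuous centred Gaussian processes with covariance $(\lambda_1\wedge\lambda_2)(\tau_1\wedge\tau_2-\tau_1\tau_2)$. Put $\mathcal{SS}_m(\lambda,\tau):=\mathcal S_m(\lambda,\tau)-\lambda\mathcal S_m(1,\tau)$.

**Proposition 2.** *Let Assumptions A–C hold. Then (4) holds uniformly in $\tau\in\mathcal T$ and, jointly as processes on $[0,1]\times\mathcal T$,*

$$
\begin{aligned}
\mathsf J^{-1/2}S_n(\lambda,\tau,\beta_0(\tau))&\Rightarrow\mathcal S_m(\lambda,\tau)-\mathsf C(\tau)R\mu(\lambda,\tau),\\
R'\Delta H_n(\lambda,\tau,\tilde\beta_n(\tau))&\Rightarrow R'\mathcal{SS}_m(\lambda,\tau)-\mu_1(\lambda,\tau)=:\mathcal Y^{(1)}(\lambda,\tau),\\
R'H_n(1,\tau,\tilde\beta_n(\tau))&\Rightarrow R'T(\tau)\mathcal S_m(1,\tau)-\mu_2(\tau)=:\mathcal Y^{(2)}(\tau).
\end{aligned}
$$

To aggregate over quantiles, write $\Lambda_n(\tau):=\sup_\lambda\mathsf{LM}_1(\lambda,\tau)+\mathsf{LM}_2(\tau)$ and $\Lambda(\tau):=\sup_\lambda\|\mathcal Y^{(1)}(\lambda,\tau)\|_\infty+\|\mathcal Y^{(2)}(\tau)\|_\infty$.

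**Corollary 2.** *In the setting of Proposition 2,*

$$
sup\mathsf{LM}:=\sup_{\tau\in\mathcal T}\Lambda_n(\tau)\to_d\sup_{\tau\in\mathcal T}\Lambda(\tau),\qquad exp\mathsf{LM}:=\int_{\mathcal T}e^{\Lambda_n(\tau)/2}d\tau\to_d\int_{\mathcal T}e^{\Lambda(\tau)/2}d\tau .
$$

*Under the null and Assumption D, both limits are pivotal.*

## 4 Conclusion

The limit theory of MWT under the null and local alternatives follows from one elementary bound for IID uniform variables. Optional skipping extends that bound to predictable weights, and rotation extends it to predictable shifts. Both steps rely on Assumption A, so the argument does not cover serially correlated scores. The bootstrap of MWT is the subject of a separate proposition, which we have not revisited.

## References

Bai, J. (1996). Testing for parameter constancy in linear regressions: an empirical distribution function approach. *Econometrica* 64, 597–622.

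Chen, K., A. F. Galvao, S. Rho, T. J. Vogelsang and J. Yoon (2026). Fixed-smoothing uniform inference for quantile regression. arXiv:2609.05883.

Doob, J. L. (1936). Note on probability. *Annals of Mathematics* 37, 363–367.

Granger, C. W. J. (1969). Investigating causal relations by econometric models and cross-spectral methods. *Econometrica* 37, 424–438.

Han, Q. and J. A. Wellner (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Annals of Statistics* 47, 2286–2319.

Hjort, N. L. and D. Pollard (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Jacod, J. and A. N. Shiryaev (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

Kato, K. (2009). Asymptotics for argmin processes: convexity arguments. *Journal of Multivariate Analysis* 100, 1816–1829.

Koenker, R. and J. A. F. Machado (1999). Goodness of fit and related inference processes for quantile regression. *Journal of the American Statistical Association* 94, 1296–1310.

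Koul, H. L. and M. Ossiander (1994). Weak convergence of randomly weighted dependent residual empiricals with applications to autoregression. *Annals of Statistics* 22, 540–562.

Lin, X. and X. Song (2026). Uniform inference for parameters identified by conditional quantile restrictions. arXiv:2609.23303.

Mayer, A., D. Wied and V. Troster (2025). Quantile Granger causality in the presence of instability. *Journal of Econometrics* 249, 105992. We refer to the arXiv version, first posted in February 2024.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7, 186–199.

Qu, Z. (2008). Testing for structural change in regression quantiles. *Journal of Econometrics* 146, 170–184.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Annals of Mathematical Statistics* 23, 470–472.

Rossi, B. (2005). Optimal tests for nested model selection with underlying parameter instability. *Econometric Theory* 21, 962–990.

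Shorack, G. R. and J. A. Wellner (1986). *Empirical Processes with Applications to Statistics*. Wiley.

Sowell, F. (1996). Optimal tests for parameter instability in the generalized method of moments framework. *Econometrica* 64, 1085–1107.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

## Appendix A: Proofs

We use three textbook results.

- *Doob's inequality.* If $M$ is a nonnegative submartingale, in discrete time or right-continuous, and $q>1$, then $\mathsf E\sup_{s\le t}M_s^q\le(q/(q-1))^q\,\mathsf EM_t^q$.
- *The martingale FCLT* (Jacod and Shiryaev, 2003, Theorem VIII.3.33). Let $\zeta_{n,i}$ be a vector martingale difference array. Suppose that $\sum_{i\le\lambda n}\mathsf E[\zeta_{n,i}\zeta_{n,i}'\mid\mathcal F_{i-1}]\to_p\lambda\Sigma$ for each $\lambda\in[0,1]$, and $\sum_{i\le n}\mathsf E\|\zeta_{n,i}\|^r\to0$ for some $r>2$. Then $\sum_{i\le\lambda n}\zeta_{n,i}$ converges weakly to a Brownian motion with covariance matrix $\Sigma$.
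- *The weak convergence criterion* (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.7). For bounded processes on a compact subset of Euclidean space, finite-dimensional convergence and asymptotic uniform equicontinuity in probability imply weak convergence.

By Assumption A, the conditional distribution function of $y_i$ given $\mathcal F_{i-1}$ almost surely takes the value $\tau$ at $F_i^{-1}(\tau)$ for all rational $\tau\in(0,1)$. By monotonicity it equals $F_i$. Since $F_i$ is continuous, $U_i:=F_i(y_i)$ is $\mathcal F_i$-measurable, uniform on $[0,1]$ and independent of $\mathcal F_{i-1}$. We call any sequence with these three properties a sequence of *uniform innovations*. Almost surely $y_i=F_i^{-1}(U_i)$, and so

$$
1\{y_i\le t\}=1\{U_i\le F_i(t)\}\quad\text{for all }t\in\mathbb R.\tag{A.1}
$$

A sequence $v_i$ is *predictable* if each $v_i$ is $\mathcal F_{i-1}$-measurable. Fix $\kappa$ with $\max(1/4,1/r)<\kappa<1/2$. By C.3, the event $E_n:=\{\max_i\|x_i\|\le n^\kappa\}$ has probability at least $1-An^{1-r\kappa}$, which tends to one. For a function $\xi$ on $[0,1]$, define the seminorm $\omega_\eta(\xi):=\sup_{|\tau_1-\tau_2|\le\eta}|\xi(\tau_1)-\xi(\tau_2)|$.

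**Lemma A.1.** *Let $U_i$ be any uniform innovations, let $v_i$ be predictable with $|v_i|\le\|x_i\|$, and put*

$$
W_n^{v,U}(\lambda,\tau):=\frac1{\sqrt n}\sum_{i\le\lambda n}v_i(1\{U_i\le\tau\}-\tau).
$$

*Then, for each $\epsilon>0$,*

$$
\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathsf P\Big(\sup_\lambda\omega_\eta\big(W_n^{v,U}(\lambda,\cdot)\big)>\epsilon\Big)=0 .
$$

**Proof of Lemma A.1.** *Step 1: no weights.* For an IID uniform sequence, put $Z_j(\tau):=\sum_{i\le j}(1\{U_i\le\tau\}-\tau)$, and let $1/\eta\ge2$ be an integer. The sequence $\sup_{\tau\le\eta}|Z_j(\tau)|$ is a submartingale in $j$. The process $Z_N(\tau)/(1-\tau)=\sum_{i\le N}\big(1-1\{U_i>\tau\}/(1-\tau)\big)$ is a martingale in $\tau$. Two applications of Doob's inequality and the fourth central moment of the binomial distribution give

$$
\mathsf E\max_{j\le N}\sup_{\tau\le\eta}Z_j(\tau)^4\le c\,\mathsf EZ_N(\eta)^4\le c(3N^2\eta^2+N\eta).
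$$

The increments of $(Z_j)_{j\le N}$ have the same law on each of the $1/\eta$ cells $[l\eta,(l+1)\eta]$. Moreover, $\omega_\eta(Z_j)$ is at most three times the largest absolute increment within a cell, measured from its left endpoint. Summing over the cells and taking fourth roots yields, for every integer $N\ge0$ and an absolute constant $c$,

$$
\mathsf E\max_{j\le N}\omega_\eta(Z_j)\le c(N^2\eta+N)^{1/4}\le c(\eta^{1/4}N^{1/2}+N^\kappa).\tag{A.2}
$$

*Step 2: skipping.* Treating positive and negative parts separately, we may assume $v_i\ge0$. Append fresh independent uniforms $U_{n+1},U_{n+2},\dots$ to the sequence and to the filtration. For $s>0$, let $i_1<i_2<\cdots$ list the indices $i\le n$ with $v_i>s$, followed by all $i>n$.

For a Borel set $B$, the event $\{i_l=i,\ (U_{i_1},\dots,U_{i_{l-1}})\in B\}$ belongs to $\mathcal F_{i-1}$ and is thus independent of $U_i$. Summing over $i$ shows that $U_{i_l}$ is uniform and independent of its predecessors. Hence $Z^s_j(\tau):=\sum_{l\le j}(1\{U_{i_l}\le\tau\}-\tau)$ satisfies (A.2) for every $s$.

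Let $N_s(\lambda):=\#\{i\le\lambda n:v_i>s\}$. From $v_i=\int_0^\infty1\{v_i>s\}\,ds$ we obtain the pathwise identity

$$
W_n^{v,U}(\lambda,\tau)=\frac1{\sqrt n}\int_0^\infty Z^s_{N_s(\lambda)}(\tau)\,ds .
$$

On the event $\Omega_M:=\{\sum_{i\le n}v_i^r\le Mn\}$ we have $N_s(\lambda)\le n\pi(s)$, where $\pi(s):=\min(1,Ms^{-r})$. By Tonelli's theorem, (A.2) and $\pi^{1/2}\le\pi^\kappa$,

$$
\begin{aligned}
\mathsf E\Big[1_{\Omega_M}\sup_\lambda\omega_\eta\big(W_n^{v,U}(\lambda,\cdot)\big)\Big]&\le\frac1{\sqrt n}\int_0^\infty\mathsf E\max_{j\le n\pi(s)}\omega_\eta(Z_j^s)\,ds\\
&\le c\,(\eta^{1/4}+n^{\kappa-1/2})\int_0^\infty\pi(s)^\kappa\,ds .
\end{aligned}
$$

The last integral is finite because $r\kappa>1$, and $\mathsf P(\Omega_M^c)\le A/M$. Apply Markov's inequality and let $n\to\infty$, $\eta\downarrow0$ and $M\to\infty$, in this order. $\square$

**Lemma A.2.** *In the setting of Lemma A.1, let $a_i$ be predictable with $|a_i|\le c\|x_i\|$. Then, uniformly on $[0,1]\times\mathcal T$,*

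$$
\frac1{\sqrt n}\sum_{i\le\lambda n}v_i\Big(1\Big\{U_i\le\tau+\frac{a_i}{\sqrt n}\Big\}-1\{U_i\le\tau\}-\frac{a_i}{\sqrt n}\Big)=o_p(1).
$$

**Proof of Lemma A.2.** Replace $a_i/\sqrt n$ by the predictable shift $s_i:=n^{-1/2}a_i1\{\|x_i\|\le n^\kappa\}$, which changes nothing on $E_n$. Call the resulting process $D_n(\lambda,\tau)$. Since $|s_i|\le cn^{\kappa-1/2}$, we may take $n$ so large that $\mathcal T+s_i\subset(0,1)$ for all $i$.

For fixed $\tau$, the factor multiplying $v_i$ has conditional mean zero and conditional variance at most $|s_i|$. Doob's inequality gives

$$
\mathsf E\sup_\lambda D_n(\lambda,\tau)^2\le4c\,n^{\kappa-1/2}\cdot\frac1n\sum_{i\le n}\mathsf E\|x_i\|^2\to0.\tag{A.3}
$$

Now put $U_i^*:=(U_i-s_i)\bmod1$. Given $\mathcal F_{i-1}$, this is a fixed rotation of a uniform variable, so the $U_i^*$ are again uniform innovations. For $\tau_1<\tau_2$ in $\mathcal T$, we have $\tau_1+s_i<U_i\le\tau_2+s_i$ if and only if $\tau_1<U_i^*\le\tau_2$. Therefore $D_n$ has the same increments in $\tau\in\mathcal T$ as $W_n^{v,U^*}-W_n^{v,U}$. For a finite $\eta$-net $\{\tau_l\}$ of $\mathcal T$, it follows that

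$$
\sup_{\lambda,\tau}|D_n(\lambda,\tau)|\le\max_l\sup_\lambda|D_n(\lambda,\tau_l)|+\sup_\lambda\omega_\eta\big(W_n^{v,U^*}(\lambda,\cdot)\big)+\sup_\lambda\omega_\eta\big(W_n^{v,U}(\lambda,\cdot)\big).
$$

Let $n\to\infty$ and then $\eta\downarrow0$, using (A.3) and Lemma A.1. $\square$

From now on, $U_i=F_i(y_i)$ and $W_n(\lambda,\tau):=n^{-1/2}\sum_{i\le\lambda n}x_i(1\{U_i\le\tau\}-\tau)$. Conditions B.1, C.1 and C.2 imply $\underline u\,\mathsf J\preceq\mathsf H(\tau)\preceq\bar u\,\mathsf J$. Hence $\mathsf H$, $\mathsf H_\alpha^{-1}$, $\mathsf C$ and, by (2), $P$ are bounded on $\mathcal T$.

**Lemma A.3.** *Under Assumptions A–C, for each $K<\infty$ and uniformly in $\lambda\in[0,1]$, $\tau\in\mathcal T$ and $\|b\|\le K$,*

$$
S_n(\lambda,\tau,\beta_0(\tau)+b/\sqrt n)=W_n(\lambda,\tau)+\mathsf H(\tau)\big(\lambda b-R\mu(\lambda,\tau)\big)+o_p(1).
$$

**Proof of Lemma A.3.** For $\theta=(\tau,b)$ in the compact set $\Theta:=\mathcal T\times\{\|b\|\le K\}$, put

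$$
e_i(\theta):=x_i'\big(b-R\,d(i/n,\tau)\big),\qquad\ell_i(\theta):=\phi_i(\tau)e_i(\theta).
$$

Both are predictable and bounded in absolute value by $c\|x_i\|$. By (1) and (A.1),

$$
I_i(\theta):=1\{y_i\le x_i'(\beta_0(\tau)+b/\sqrt n)\}=1\big\{U_i\le F_i\big(F_i^{-1}(\tau)+e_i(\theta)/\sqrt n\big)\big\}.
$$

Fix $\epsilon>0$. On $E_n$ and for large $n$, B.2 and the mean value theorem show that the last threshold is within $\epsilon\|x_i\|/\sqrt n$ of $\tau+\ell_i(\theta)/\sqrt n$, for all $i$ and $\theta$.

On $\mathcal T$, the function $F_i^{-1}$ has derivative $1/\phi_i\le1/\underline u$. By B.2, the $\phi_i$ therefore share a non-random modulus of continuity. So do the functions $d(i/n,\cdot)$. We can thus split $\Theta$ into finitely many non-random cells, the same for all $n$, on each of which every $\ell_i$ varies by at most $\epsilon\|x_i\|$.

Pick $\theta_0$ in a cell and put $a_i^\pm:=\ell_i(\theta_0)\pm2\epsilon\|x_i\|$. On $E_n$, for large $n$ and all $\theta$ in this cell,

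$$
1\{U_i\le\tau+a_i^-/\sqrt n\}\le I_i(\theta)\le1\{U_i\le\tau+a_i^+/\sqrt n\},\qquad|a_i^\pm-\ell_i(\theta)|\le3\epsilon\|x_i\| .
$$

Let $v_i$ be the positive or the negative part of a given coordinate of $x_i$. Lemma A.2, applied to $a_i^+$ and to $a_i^-$, gives

$$
\Big|\frac1{\sqrt n}\sum_{i\le\lambda n}v_i\Big(I_i(\theta)-1\{U_i\le\tau\}-\frac{\ell_i(\theta)}{\sqrt n}\Big)\Big|\le\frac{3\epsilon}n\sum_{i\le n}\|x_i\|^2+o_p(1)=3\epsilon\operatorname{tr}\mathsf J+o_p(1),
$$

uniformly over $\lambda$ and the cell. There are finitely many cells and $\epsilon$ is arbitrary. Hence, uniformly on $[0,1]\times\Theta$,

$$
S_n(\lambda,\tau,\beta_0(\tau)+b/\sqrt n)=W_n(\lambda,\tau)+\frac1n\sum_{i\le\lambda n}\phi_i(\tau)x_ix_i'\big(b-R\,d(i/n,\tau)\big)+o_p(1).
$$

It remains to find the limit of the average. If $g$ is a step function, meaning a finite linear combination of indicators $1_{[0,t]}$, then C.2 shows that the average converges in probability to $\mathsf H(\tau)(\lambda b-R\mu(\lambda,\tau))$, uniformly. In general, put $q:=r/(r-2)$. By Hölder's inequality, replacing $g$ by a step function $\bar g$ changes the average by at most

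$$
c\Big(\frac1n\sum_{i\le n}\|x_i\|^r\Big)^{2/r}\Big(\frac1n\sum_{i\le n}\|(g-\bar g)(i/n)\|^q\Big)^{1/q}.
$$

The factor involving $x_i$ is $O_p(1)$ by C.3, and the last factor tends to $\|g-\bar g\|_{L^q}$ by Riemann integrability. The claimed limit changes by at most $c\|g-\bar g\|_{L^q}$. Since step functions are dense in $L^q[0,1]$, the lemma follows. $\square$

**Proof of Propositions 1 and 2.** Proposition 1 is the case $\mathcal T=\{\tau\}$ of Proposition 2, because $h(\tau)\mathcal S_m(\cdot,\tau)$ is a standard Brownian motion. We prove Proposition 2.

*Step 1: the process at $\beta_0$.* For finitely many levels $\tau_l$, apply the martingale FCLT to the stacked vectors $n^{-1/2}x_i(1\{U_i\le\tau_l\}-\tau_l)$. Their conditional covariance blocks are $(\tau_j\wedge\tau_l-\tau_j\tau_l)x_ix_i'/n$, so C.1 and C.3 verify its conditions. Thus the processes $\mathsf J^{-1/2}W_n(\cdot,\tau_l)$ converge jointly to the $\mathcal S_m(\cdot,\tau_l)$.

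This gives finite-dimensional convergence, as well as asymptotic equicontinuity in $\lambda$ at the points of any finite $\eta$-net of $\mathcal T$. Lemma A.1, applied to each coordinate, controls the error of moving $\tau$ to the net, uniformly in $\lambda$. So $W_n$ is asymptotically equicontinuous in $(\lambda,\tau)$, and $\mathsf J^{-1/2}W_n\Rightarrow\mathcal S_m$. Lemma A.3 with $b=0$ now yields the first limit,

$$
V_n(\lambda,\tau):=\mathsf J^{-1/2}S_n(\lambda,\tau,\beta_0(\tau))\Rightarrow\mathcal S_m(\lambda,\tau)-\mathsf C(\tau)R\mu(\lambda,\tau).\tag{A.4}
$$

*Step 2: the estimator.* The vector $\hat a_\tau:=\sqrt n(\alpha_n(\tau)-\alpha_0(\tau))$ minimises the convex function $\mathcal L_\tau(a):=\sum_{i\le n}\rho_\tau\big(y_i-w_i'(\alpha_0(\tau)+a/\sqrt n)\big)$. A subgradient of $\mathcal L_\tau$ at $a$ is

$$
G_\tau(a):=\bar R'S_n(1,\tau,\beta_0(\tau)+\bar Ra/\sqrt n).
$$

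Put $a_\tau^*:=-\mathsf H_\alpha(\tau)^{-1}G_\tau(0)$, so that $\sup_\tau\|a_\tau^*\|=O_p(1)$ by (A.4). Fix $\epsilon>0$. By Lemma A.3, uniformly over $\tau$ and unit vectors $e$,

$$
e'G_\tau(a_\tau^*+\epsilon e)=\epsilon\,e'\mathsf H_\alpha(\tau)e+o_p(1).
$$

With probability tending to one, the left side is therefore positive for all $\tau$ and $e$. On that event, for every $t>\epsilon$,

$$
\mathcal L_\tau(a_\tau^*+te)-\mathcal L_\tau(a_\tau^*+\epsilon e)\ge(t-\epsilon)\,e'G_\tau(a_\tau^*+\epsilon e)>0,
$$

so every minimiser lies within $\epsilon$ of $a_\tau^*$. Hence, uniformly in $\tau$,

$$
\sqrt n(\tilde\beta_n(\tau)-\beta_0(\tau))=\bar R\hat a_\tau=-\bar R\,\mathsf H_\alpha(\tau)^{-1}\bar R'S_n(1,\tau,\beta_0(\tau))+o_p(1).
$$

Multiplying by $\mathsf C(\tau)$ and using (2) proves (4).

*Step 3: the process at $\tilde\beta_n$.* Since $\sup_\tau\|\hat a_\tau\|=O_p(1)$, we may apply Lemma A.3 at $b=\bar R\hat a_\tau$ and at $b=0$ and subtract. With $\mathsf J_n\to_p\mathsf J$ and (4), this gives, uniformly,

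$$
H_n(\lambda,\tau,\tilde\beta_n(\tau))=V_n(\lambda,\tau)-\lambda P(\tau)V_n(1,\tau)+o_p(1).\tag{A.5}
$$

Consequently, using (3) for the second line,

$$
\begin{aligned}
R'\Delta H_n(\lambda,\tau,\tilde\beta_n(\tau))&=R'\big(V_n(\lambda,\tau)-\lambda V_n(1,\tau)\big)+o_p(1),\\
R'H_n(1,\tau,\tilde\beta_n(\tau))&=R'T(\tau)V_n(1,\tau)+o_p(1).
\end{aligned}
$$

The leading terms are bounded linear maps of $V_n$, and $R'\mathsf C(\tau)R\big(\mu(\lambda,\tau)-\lambda\mu(1,\tau)\big)=\mu_1(\lambda,\tau)$. The remaining two limits follow, jointly with (A.4), from the continuous mapping theorem. $\square$

**Proof of Corollaries 1 and 2.** The statistics are continuous functionals, in the supremum norm, of the processes in Propositions 1 and 2. The Gaussian elements $\mathcal{BB}_m$ and $\mathcal B_m(1)$ are uncorrelated and hence independent. Under the null and Assumption D, we have $\mu=0$, $T(\tau)=I_m$ and $P(\tau)=\bar R\bar R'$. The limits are then free of nuisance parameters, and (A.5) gives $h(\tau)H_n(\lambda,\tau,\tilde\beta_n(\tau))\Rightarrow\mathcal B_m(\lambda)-\lambda\bar R\bar R'\mathcal B_m(1)$, which is the process stated in Corollary 1. $\square$
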